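\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{A Short Proof of a Corrected Maximum Principle for Scalar
Mean-field Stochastic Differential Equations with Jump Processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} \emph{We revisit the maximum principle of Hafayed
and Abbas for mean-field stochastic differential equations (SDEs) with
controlled diffusion and jump coefficients. As stated it is false, and we give
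a counterexample. We prove a corrected principle under the same hypotheses: a
scalar state, a finite jump measure, an arbitrary control domain, and
coefficients with bounded continuous derivatives of orders one and two.
Controls are predictable. Apart from a sign misprint in an adjoint equation,
the correction changes one factor in the jump term. The original inequality
follows when the jump coefficient is uncontrolled. It holds up to a cubic
error when the second derivatives are Lipschitz. The proof needs no
second-order variational equation, stochastic flow or backward stochastic
partial differential equation.}

\smallskip
\noindent\textbf{Keywords:} \textit{Stochastic maximum principle. Mean-field
SDEs. Controlled jumps. Spike variation. Counterexample.}

\section{Introduction}

We consider on $[s,T]$ the controlled scalar jump diffusion of mean-field type
\begin{equation}\label{state}
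\begin{aligned}
dx^u(t)={}&f(t,x^u(t),\E x^u(t),u(t))\,dt
+\sigma(t,x^u(t),\E x^u(t),u(t))\,dW(t)\\
&+\int_\Theta g(t,x^u(t-),u(t),\theta)\,N(d\theta,dt),
\qquad x^u(s)=\zeta\in\mathbb{R}.
\end{aligned}
\end{equation}
Here $W$ is a Brownian motion and $N$ is a compensated Poisson measure with
finite characteristic measure $\mu$. The cost
\begin{equation}\label{cost}
J(u)=\E\Big[h(x^u(T),\E x^u(T))+\int_s^T\ell(t,x^u(t),\E x^u(t),u(t))\,dt\Big]
\end{equation}
is to be minimized over the set $\mathcal{U}$ of predictable square-integrable
processes with values in a nonempty set $\mathbb{A}\subset\mathbb{R}$. No
convexity is assumed. We write $u^*$ for an optimal control and $x^*$ for its
state.

For diffusions, the maximum principle with a nonconvex control domain and a
controlled diffusion coefficient is due to Peng \cite{peng}. He used two
variational equations and two adjoint equations. Buckdahn, Djehiche and Li
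\cite{bdl} extended the method to mean-field SDEs, by showing that the mean of
the first variation is of smaller order than the variation itself. General
dependence on the law was treated by Buckdahn, Li and Ma \cite{blm}. Spille
and Stannat \cite{ss} recently replaced the estimate of the mean by a third
adjoint equation, keeping both variational equations.

Controlled jumps were studied by Tang and Li \cite{tl}. Song, Tang and Wu
\cite{stw} pointed out that a moment estimate in \cite{tl} is incorrect. They
avoided it by using progressive controls and leaving these unchanged at the
jump times. For predictable controls and no mean-field term, Ma, Meng and Tang
\cite{mmt} showed that the maximum condition of \cite{tl} can fail, and they
found the correct jump term. It is the exact Taylor remainder of the
conditional cost just after a jump. Their proof constructs this cost as a
random field, by means of a backward stochastic integro-partial differential
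equation and an inverse stochastic flow, and then applies the
It\^o--Wentzell formula. It allows any dimension and random coefficients. In
dimension one it assumes seven bounded derivatives in $x$ and the
invertibility of $x\mapsto x+g$.

For the mean-field problem \eqref{state}--\eqref{cost}, Hafayed and Abbas
\cite[Theorem 3.1]{ha} state the necessary condition
\begin{equation}\label{old}
\delta H(t)+\frac12Q(t)\,\delta\sigma(t)^2
+\frac12\int_\Theta\big(Q(t)+\Gamma_t(\theta)\big)\,
\delta g(t,\theta)^2\,\mu(d\theta)\le0 .
\end{equation}
Here $H$ is the Hamiltonian, $(Q,R,\Gamma)$ is the second-order adjoint
process, and $\delta$ is the increment caused by replacing $u^*(t)$ with
another control value.

Our aim is a simple proof of the maximum principle for this problem.
\emph{The theorem of \cite{ha} cannot be proved as stated, because
\eqref{old} can fail under its hypotheses} (Example \ref{ex}). The cause is
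the one identified in \cite{mmt}. We prove instead, under the hypotheses
(H1)--(H2) of \cite{ha} and no others, that \eqref{old} becomes true when
$Q+\Gamma$ is replaced by a bounded process $\Lambda$ defined in Section 2
(Theorem \ref{main}). Inequality \eqref{old} itself follows when $g$ does not
depend on the control. It holds with an error of order $|\delta g|^3$ when the
second derivatives in $x$ are Lipschitz (Corollary \ref{cor}). Throughout, a
sign misprint in the first adjoint equation is corrected (Remark
\ref{conv}).

The proof splits the effect of a spike of length $\eps$ into two parts. One is
a Brownian fluctuation of size $\sqrt\eps$, which we linearize. The other is a
displacement of size one on an event of probability $O(\eps)$, which we do not
expand at all. Three observations keep the argument short.
\begin{enumerate}
\item After an exact duality identity, the cost is of second order in the
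state increment. It is therefore enough to know that increment up to
$o(\sqrt\eps)$, and no second variation is needed.
\item The estimate of the mean, to which \cite[Lemma 3.3]{ha} devotes several
pages, follows in a few lines from the Riesz representation theorem.
\item The jump term involves only the trajectories that start at the countably
many jump times. No random field has to be constructed.
\end{enumerate}
Exact identities for the cost increment are classical; see Rozonoer
\cite{roz} and, for diffusions, Mou and Yong \cite{my}. The estimate in the
second item is that of \cite{bdl}, with a different proof. Our jump term is the
mean-field counterpart of the one in \cite{mmt} (Remark \ref{field}). Its
definition is a nonlinear version of the way Du and Meng \cite{dm} represent
the second-order adjoint process, combined with the standard predictable
projection at jump times, used also in \cite{stw}.

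Section 2 contains the hypotheses, the adjoint equations and the definition of
$\Lambda$. Section 3 contains the theorem, the counterexample and the proofs.
Two textbook facts of stochastic calculus are recalled in the Appendix.

\section{Assumptions and formulation of the control problem}

Let $W$ be a one-dimensional Brownian motion. Let $\pi$ be an independent
Poisson random measure on $\Theta\times(s,T]$ with intensity
$\mu(d\theta)dt$, where $\Theta\subset\mathbb{R}$ and $\mu(\Theta)<\infty$.
We put $N=\pi-\mu(d\theta)dt$ and use the augmented filtration $(\F_t)$
generated by $W$ and $\pi$. The jump times are $T_1,T_2,\dots$, in increasing
order, with marks $\theta_1,\theta_2,\dots$. If there are fewer than $n$
jumps, then $T_n=\infty$. For predictable $Z\ge0$ we have the compensation
formula
\begin{equation}\label{comp}
\E\sum_{n:\,T_n\le T}Z(T_n,\theta_n)
=\E\int_s^T\!\!\int_\Theta Z(t,\theta)\,\mu(d\theta)dt .
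\end{equation}

\noindent\textbf{Basic notations.} We fix $u^*$ and a second control
$v\in\mathcal{U}$, and put $m(t)=\E x^*(t)$. Let $\Phi$ be a function of
$(t,x,y,u)$.
\begin{enumerate}
\item $\Phi(t)$, $\Phi_x(t)$, $\Phi_y(t)$ and $\Phi_{xx}(t)$ are evaluated at
$(t,x^*(t),m(t),u^*(t))$.
\item $\delta\Phi(t)=\Phi(t,x^*(t),m(t),v(t))-\Phi(t)$.
\item $\Phi[t,z]=\Phi(t,x^*(t)+z,m(t),u^*(t))$ and
$\Delta\Phi(t,z)=\Phi[t,z]-\Phi(t)$.
\item The same notation applies to $h$ at time $T$, and to $g$, whose argument
$\theta$ is often omitted. In $g$ and in all integrands, c\`adl\`ag processes
are taken at $t-$. This does not affect integrals in $dt$.
\item $\|Y\|_p=(\E\sup_t|Y(t)|^p)^{1/p}$ and
$|c|_\mu^2=\int_\Theta c^2\,d\mu$. The indicator of a set $B$ is $\I_B$, and
$C$ is a constant that may change from line to line.
\end{enumerate}

\noindent\textbf{Basic assumptions.} All coefficients are measurable, and as
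in \cite{ha} we assume:
\begin{description}
\item[(H1)] $f,\sigma,\ell,h$ are of class $C^2$ in $(x,y)$. Together with
their first and second derivatives in $(x,y)$, they are bounded and continuous
in $(x,y,u)$.
\item[(H2)] $g$ is of class $C^2$ in $x$, with $|g_x|+|g_{xx}|\le C$ and
$|g|\le C(1+|x|)$.
\end{description}
Equation \eqref{state} then has a unique solution, and $\|x^u\|_p<\infty$ for
every $p\ge2$ (Lemma A1).

\medskip
\noindent\textbf{Hamiltonian and adjoint equations.} Put
\[
H(t,x,y,u)=\Psi(t)f(t,x,y,u)+K(t)\sigma(t,x,y,u)
+\int_\Theta\gamma_t(\theta)g(t,x,u,\theta)\mu(d\theta)-\ell(t,x,y,u).
\]
The first-order adjoint process $(\Psi,K,\gamma)$ solves
\begin{equation}\label{adj1}
\begin{aligned}
d\Psi&=-\big(H_x(t)+\E H_y(t)\big)dt+K\,dW+\int_\Theta\gamma\,N(d\theta,dt),\\
\Psi(T)&=-h_x(T)-\E h_y(T).
\end{aligned}
\end{equation}
The second-order adjoint process $(Q,R,\Gamma)$ solves
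\begin{equation}\label{adj2}
\begin{aligned}
dQ&=-D\,dt+R\,dW+\int_\Theta\Gamma\,N(d\theta,dt),\qquad Q(T)=-h_{xx}(T),\\
D&=(2f_x+\sigma_x^2)Q+2\sigma_xR
+\int_\Theta\big(g_x^2Q+(2g_x+g_x^2)\Gamma\big)d\mu+H_{xx}.
\end{aligned}
\end{equation}
Both equations are linear, with bounded coefficients and square-integrable
data. Each has a unique square-integrable solution by the usual contraction
argument \cite[Lemma 2.4]{tl}, which is unaffected by the expectations in
\eqref{adj1}.

\begin{remark}\label{conv}
Equation (2.5) of \cite{ha} is printed with $+\ell_x+\E\ell_y$ in the driver.
The Hamiltonian and the duality relation (3.6) of that paper require the
opposite sign, which we use. Also, controls are called adapted in \cite{ha}.
Since they are integrated against $N$, we take them predictable, as
Proposition A1 of \cite{ha} does for such integrands.
\end{remark}

Set
\[
\kappa=1+|\Psi|+|K|+|\gamma|_\mu+|Q|+|R|+|\Gamma|_\mu .
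\]
The first and second derivatives of $H$ in $(x,y)$ are bounded by $C\kappa$.
The following standard BMO argument lets us treat $\kappa$ almost as a
constant.

\begin{lemma}\label{weight}
For every c\`adl\`ag adapted $Y$ and $p\ge2$, we have
$\E\int_s^T\kappa^2|Y|^p\,dt\le C\|Y\|_p^p$.
\end{lemma}

\begin{proof}
Let $(P,Z,U)$ be either adjoint triple. Its driver is bounded by
$C(|P|+|Z|+|U|_\mu)+a_0$, where $a_0=C+|\E H_y|$ for \eqref{adj1} and
$a_0=|H_{xx}|$ for \eqref{adj2}. Apply Lemma A2 to $e^{\beta t}P\cdot P$ with
$\beta$ large and use Young's inequality. For every stopping time $\tau\le T$
this gives
\[
\E\Big[\int_\tau^T(P^2+Z^2+|U|_\mu^2)\,dt\,\Big|\,\F_\tau\Big]
\le C\,\E\Big[P(T)^2+\int_\tau^Ta_0^2\,dt\,\Big|\,\F_\tau\Big].
\]
Both terminal values are bounded. For \eqref{adj1}, $a_0$ is deterministic and
square-integrable, so the right side is at most a constant. The same then
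holds for \eqref{adj2}, since $|H_{xx}|\le C(1+|\Psi|+|K|+|\gamma|_\mu)$.
Hence $\E[\int_\tau^T\kappa^2dt\,|\,\F_\tau]\le C$. Using this at the first
time that $|Y|$ exceeds $\lambda$, we get
\[
\E\int_s^T\kappa^2\,\I_{\{|Y(t)|>\lambda\}}\,dt
\le C\,\PP\big(\sup_t|Y(t)|>\lambda\big).
\]
Now integrate against $p\lambda^{p-1}d\lambda$.
\end{proof}

\noindent\textbf{The jump term.} Define the Taylor remainders
\[
\rho(t,z)=\Delta H(t,z)-H_x(t)z,\qquad \rho_h(z)=\Delta h(T,z)-h_x(T)z,
\]
and, for a c\`adl\`ag adapted process $Y$, the random variable
\[
F(Y)=\int_s^T\rho(t,Y(t))\,dt-\rho_h(Y(T)).
\]
Both remainders vanish at $z=0$ together with their first derivatives, and
$|\rho_{zz}|\le C\kappa$, $|\rho_h''|\le C$. So Lemma \ref{weight} gives
\begin{equation}\label{Fbound}
\E|F(Y)|\le C\|Y\|_2^2 .
\end{equation}

Using $v$ instead of $u^*$ at the $n$-th jump displaces the state by
$z_n=\delta g(T_n,\theta_n)$. We set $z_n=0$ if $T_n=\infty$. Let $\chi_n$
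describe how this displacement evolves when $u^*$ and $m$ are kept fixed:
\begin{equation}\label{chi}
\begin{aligned}
\chi_n(t)=z_n\I_{\{t\ge T_n\}}&+\int_s^t\Delta f(r,\chi_n)\,dr
+\int_s^t\Delta\sigma(r,\chi_n)\,dW(r)\\
&+\int_s^t\!\!\int_\Theta\Delta g(r,\chi_n)\,N(d\theta,dr).
\end{aligned}
\end{equation}
This is an ordinary Lipschitz SDE whose coefficients vanish at $0$. Thus
$\chi_n=0$ before $T_n$, and $\chi_n(T_n)=z_n$. For $G\in\F_{T_n}$, the process
$\I_G\chi_n$ solves \eqref{chi} with $\I_Gz_n$ in place of $z_n$. By Lemma A1,
\begin{equation}\label{chibound}
\|\I_G\chi_n\|_p^p\le C_p\,\E\big[\I_G|z_n|^p\big],\qquad p\ge2,
\end{equation}
with $C_p$ independent of $n$ and $G$.

\begin{lemma}\label{Lam}
There is a bounded predictable process $\Lambda^v_t(\theta)$, unique a.e.\ on
$\{\delta g\ne0\}$, such that for every predictable set
$B\subset\Omega\times(s,T]\times\Theta$,
\begin{equation}\label{Lamdef}
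\E\sum_{n:\,T_n\le T}\I_B(T_n,\theta_n)F(\chi_n)
=\frac12\,\E\int_s^T\!\!\int_\Theta\I_B\,\Lambda^v\,(\delta g)^2\,d\mu\,dt .
\end{equation}
\end{lemma}

\begin{proof}
The event $G_n=\{T_n\le T,\ \I_B(T_n,\theta_n)=1\}$ belongs to $\F_{T_n}$. By
\eqref{Fbound}, \eqref{chibound} and \eqref{comp},
\[
\sum_n\E\big[\I_{G_n}|F(\chi_n)|\big]\le C\sum_n\E\big[\I_{G_n}z_n^2\big]
=C\,\E\int_s^T\!\!\int_\Theta\I_B(\delta g)^2\,d\mu\,dt<\infty .
\]
So the left side of \eqref{Lamdef} is a signed measure in $B$, dominated by a
multiple of $(\delta g)^2d\mu\,dt\,d\PP$. Apply the Radon--Nikodym theorem.
\end{proof}

\section{Corrected stochastic maximum principle for optimality}

\begin{theorem}\label{main}
Assume (H1) and (H2), and let $(u^*,x^*)$ be optimal for
\eqref{state}--\eqref{cost}. Let $(\Psi,K,\gamma)$ and $(Q,R,\Gamma)$ solve
\eqref{adj1} and \eqref{adj2}. Then for every $v\in\mathcal{U}$, and in
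particular for every constant $v\in\mathbb{A}$,
\begin{equation}\label{new}
\mathcal{H}^v(t):=\delta H(t)+\frac12Q(t)\,\delta\sigma(t)^2
+\frac12\int_\Theta\Lambda^v_t(\theta)\,\delta g(t,\theta)^2\,\mu(d\theta)\le0
\qquad dt\,d\PP\text{-a.e.}
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let the assumptions of Theorem \ref{main} hold.
\begin{enumerate}
\item[(i)] If $g$ does not depend on $u$, then \eqref{old} holds for all
$v\in\mathbb{A}$, outside a single $dt\,d\PP$-null set.
\item[(ii)] If $f_{xx},\sigma_{xx},g_{xx},\ell_{xx},h_{xx}$ are uniformly
Lipschitz in $x$, then $|\Lambda^v-Q-\Gamma|\le C|\delta g|$ a.e.\ on
$\{\delta g\neq0\}$. Hence for each $v$ the left side of \eqref{old} is a.e.\
at most $C\int_\Theta|\delta g|^3d\mu$.
\end{enumerate}
\end{corollary}

The case $g=0$ of (i) is the maximum principle of \cite{bdl}. The next example
shows that \eqref{old} does not hold in general.

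\begin{example}\label{ex}
Take $[s,T]=[0,1]$, $\zeta=0$, $\mu(\Theta)=1$, $\mathbb{A}=[0,3]$ and
\[
f=g=\ell=u,\qquad\sigma=0,\qquad h=\cos x .
\]
All hypotheses of \cite{ha} hold. The drift cancels the compensator, so
$x^u(1)=\sum_{T_n\le1}u(T_n)\ge0$. By \eqref{comp},
\[
J(u)=\E\big[\cos x^u(1)+x^u(1)\big]\ge1=J(0).
\]
Thus $u^*=0$ is optimal, with $x^*=0$. The adjoint processes are
$(\Psi,K,\gamma)=(0,0,0)$ and $(Q,R,\Gamma)=(1,0,0)$, for either sign in Remark
\ref{conv}. The left side of \eqref{old} is $-v+v^2/2$. At $v=3$ it equals
$3/2$ for all $(t,\omega)$, so Theorem 3.1 of \cite{ha} is false.

One step of its proof that fails is estimate (3.13), which bounds the fourth
moment of the first variation by $C\eps^2$. Here that variation, at time $1$,
is $v$ times a Poisson variable of mean $\eps$. Its fourth moment is at least
$v^4\eps$.

In contrast, $F(\chi_n)=1-\cos v$ on $\{T_n\le1\}$, and \eqref{new} is the true
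inequality $1-\cos v-v\le0$.
\end{example}

The proof of Theorem \ref{main} rests on two lemmas about a spike variation
that is switched off after the first jump. Fix a predictable set
$B\subset\Omega\times(s,T]$. For $t_0\in[s,T-\eps]$, let $\tau$ be the first
jump time strictly after $t_0$, or $\infty$ if there is none. Let $\I_\eps$ be
the indicator of the predictable set
\[
\mathcal{E}_\eps=B\cap\{(\omega,t):t_0<t\le(t_0+\eps)\wedge\tau\}.
\]
Let $u^\eps$ equal $v$ on $\mathcal{E}_\eps$ and $u^*$ elsewhere. Write
$x^\eps$ for its state and $\xi=x^\eps-x^*$. We allow $t_0$ to depend
arbitrarily on $\eps$, so all estimates as $\eps\to0$ are uniform in $t_0$.

The small part of $\xi$ is the solution of the linear equation
\begin{equation}\label{eta}
d\eta=f_x\eta\,dt+(\sigma_x\eta+\phi)\,dW+\int_\Theta g_x\eta\,N(d\theta,dt),
\qquad\eta(s)=0,
\end{equation}
with $\phi=\I_\eps\,\delta\sigma$. The rare part is
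\[
\chi=\sum_{n:\,T_n\le T}\I_\eps(T_n)\chi_n .
\]
For each $\omega$ at most one term of this sum is nonzero. Hence $\chi$ solves
\eqref{chi} with $z_n\I_{\{t\ge T_n\}}$ replaced by
$\int_s^t\int_\Theta\I_\eps\,\delta g\,\pi(d\theta,dr)$. Moreover, $\chi$
vanishes outside the event $\Omega_\eps=\{\tau\le t_0+\eps\}$, and
$\PP(\Omega_\eps)\le\mu(\Theta)\eps$. We have
\begin{equation}\label{sizes}
\|\eta\|_4^2\le C\eps,\qquad\|\chi\|_2^2\le C\eps,\qquad
\E\big[\I_{\Omega_\eps}\sup_t\eta(t)^2\big]\le C\eps^{3/2},\qquad
|\E\chi(t)|\le C\eps .
\end{equation}
The first bound is Lemma A1 with $V=\int\phi\,dW$, since
$\int_s^T\phi^2dt\le C\eps$. The second follows from \eqref{chibound} and
\eqref{comp}. The last two follow from the first two by the Cauchy--Schwarz
inequality.

\begin{lemma}\label{split}
Under (H1) and (H2),
\[
\|\xi-\eta-\chi\|_2^2=o(\eps),\qquad\|\xi\|_2^2=O(\eps),\qquad
|\E\xi(T)|^2+\int_s^T|\E\xi(t)|^2dt=o(\eps).
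\]
\end{lemma}

\begin{proof}
\emph{The mean of $\eta$.} Fix $t$. By Lemma A1, the map
$\phi\mapsto\E\eta(t)$ defined by \eqref{eta} is a bounded linear functional on
the Hilbert space of square-integrable predictable processes. It is therefore
represented by an element $k_t$ of that space, which does not depend on $\eps$.
For $\phi=\I_\eps\delta\sigma$ we obtain
\[
|\E\eta(t)|^2=\Big|\E\int_s^Tk_t(r)\phi(r)\,dr\Big|^2
\le C\eps\,\E\int_{t_0}^{t_0+\eps}k_t(r)^2dr=o(\eps).
\]
Also $|\E\eta(t)|^2\le C\eps$ for all $t$. By dominated convergence,
\begin{equation}\label{mean}
|\E\eta(T)|^2+\int_s^T|\E\eta(t)|^2dt=o(\eps).
\end{equation}

\emph{The error $w=\xi-\eta-\chi$.} Subtract the equations and use
$\pi=N+\mu\,dt$. This gives
\[
w(t)=V(t)+\int_s^ta_f\,dr+\int_s^ta_\sigma\,dW
+\int_s^t\!\!\int_\Theta a_g\,N(d\theta,dr),
\]
where $V(t)=\int_s^t\I_\eps\big(\delta f-\int_\Theta\delta g\,d\mu\big)dr$ and,
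for $\Phi=f,\sigma,g$,
\[
a_\Phi=\Phi(t,x^\eps,\E x^\eps,u^\eps)-\Phi[t,\chi]-\Phi_x(t)\eta
-\I_\eps\,\delta\Phi .
\]
Clearly $\|V\|_2\le C\eps$. Put $\hat x=x^*+\eta+\chi$. Then $a_\Phi$ is the sum
of the three differences below, which satisfy, uniformly in $\theta$,
\begin{align*}
|\Phi(t,x^\eps,\E x^\eps,u^\eps)-\Phi(t,\hat x,m,u^\eps)|
&\le C\big(|w|+|\E w|+|\E\eta|+|\E\chi|\big),\\
|\Phi(t,\hat x,m,u^\eps)-\Phi[t,\eta+\chi]-\I_\eps\delta\Phi|
&\le C\,\I_\eps\big(|\eta|+|\chi|\big),\\
|\Phi[t,\eta+\chi]-\Phi[t,\chi]-\Phi_x(t)\eta|
&\le C\big(\eta^2+\I_{\Omega_\eps}|\eta|\big).
\end{align*}
The first two lines use only the Lipschitz property. The third uses it on
$\Omega_\eps$, and Taylor's formula outside $\Omega_\eps$, where $\chi=0$. By
\eqref{sizes} and \eqref{mean}, we conclude that
$|a_\Phi|\le C(|w|+|\E w|)+e$ with $\E\int_s^Te^2dt=o(\eps)$. Lemma A1 gives
$\|w\|_2^2=o(\eps)$. The other two assertions follow from this, \eqref{sizes}
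and \eqref{mean}.
\end{proof}

\begin{lemma}\label{expansion}
Under (H1) and (H2),
\[
J(u^\eps)-J(u^*)=-\E\int_s^T\I_\eps\,\mathcal{H}^v\,dt+o(\eps).
\]
\end{lemma}

\begin{proof}
Suppose that $Y$ is c\`adl\`ag and adapted with $\|Y\|_2^2=O(\eps)$, and that
$Z$ is measurable with $\E\int_s^TZ^2dt=o(\eps)$. Then
\begin{equation}\label{small}
\E\int_s^T\kappa\,|Y|\,(\I_\eps+|Z|)\,dt=o(\eps).
\end{equation}
Indeed, the term with $\I_\eps$ is at most
$(\E\int_{t_0}^{t_0+\eps}\kappa^2dt)^{1/2}\sqrt\eps\,\|Y\|_2$. By Lemma
\ref{weight}, the term with $Z$ is at most $C\|Y\|_2(\E\int_s^TZ^2dt)^{1/2}$.

\smallskip
\emph{Step 1: duality.} Let $H^\eps,\ell^\eps,h^\eps$ be the values of
$H,\ell,h$ along $(x^\eps,\E x^\eps,u^\eps)$, with the adjoint processes
unchanged. Lemma A2 applied to $\Psi\xi$ gives
\[
-\E\big[h_x(T)\xi(T)+h_y(T)\E\xi(T)\big]
=\E\int_s^T\big(H^\eps-H+\ell^\eps-\ell-H_x\xi-H_y\E\xi\big)dt .
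\]
Hence we have the exact identity
\begin{align*}
J(u^\eps)-J(u^*)={}&\E\big[h^\eps-h(T)-h_x(T)\xi(T)-h_y(T)\E\xi(T)\big]\\
&-\E\int_s^T\big(H^\eps-H-H_x\xi-H_y\E\xi\big)dt .
\end{align*}
In $H^\eps$, replace first $u^\eps$ by $u^*$ and then $\E x^\eps$ by $m$. The
bounds on the derivatives of $H$ yield
\[
\big|H^\eps-H-H_x\xi-H_y\E\xi-\I_\eps\delta H-\rho(t,\xi)\big|
\le C\kappa\,(|\xi|+|\E\xi|)\,(\I_\eps+|\E\xi|).
\]
Likewise, the terminal bracket differs from $\rho_h(\xi(T))$ by at most
$C(|\xi(T)|+|\E\xi(T)|)\,|\E\xi(T)|$. By Lemma \ref{split} and \eqref{small},
\begin{equation}\label{step1}
J(u^\eps)-J(u^*)=-\E\int_s^T\I_\eps\,\delta H\,dt-\E F(\xi)+o(\eps).
\end{equation}

\emph{Step 2: separating the two parts.} Since $\rho(t,0)=\rho_z(t,0)=0$ and
$|\rho_{zz}|\le C\kappa$,
\begin{align*}
|\rho(t,\xi)-\rho(t,\eta+\chi)|&\le C\kappa\,(|\xi|+|\eta|+|\chi|)\,|w|,\\
|\rho(t,\eta+\chi)-\rho(t,\eta)-\rho(t,\chi)|&\le C\kappa\,|\chi|\,|\eta|
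=C\kappa\,|\chi|\,\I_{\Omega_\eps}|\eta| .
\end{align*}
Apply \eqref{small} with $Z=w$ and with $Z=\I_{\Omega_\eps}\eta$. The same
bounds hold for $\rho_h$ without $\kappa$, and their expectations are $o(\eps)$
by the Cauchy--Schwarz inequality. Thus
$\E F(\xi)=\E F(\eta)+\E F(\chi)+o(\eps)$. Now
$F(\chi)=\sum_{T_n\le T}\I_\eps(T_n)F(\chi_n)$, so \eqref{Lamdef} gives
\begin{equation}\label{step2}
\E F(\xi)=\E F(\eta)
+\frac12\,\E\int_s^T\!\!\int_\Theta\I_\eps\,\Lambda^v(\delta g)^2\,d\mu\,dt
+o(\eps).
\end{equation}

\emph{Step 3: the small part.} By Taylor's formula,
$\rho(t,\eta)=(\frac12H_{xx}(t)+\beta_\eps)\eta^2$, where
\[
\beta_\eps=\int_0^1(1-\alpha)\big(H_{xx}[t,\alpha\eta]-H_{xx}(t)\big)d\alpha .
\]
We have $|\beta_\eps|\le C\kappa$. Since $H_{xx}$ is continuous in $x$,
$\beta_\eps\to0$ in $dt\,d\PP$-measure. By dominated convergence,
\[
\E\int_s^T|\beta_\eps|\,\eta^2dt
\le C\|\eta\|_4^2\Big(\E\int_s^T\beta_\eps^2\,dt\Big)^{1/2}=o(\eps).
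\]
The same argument applies to $\rho_h$. As $Q(T)=-h_{xx}(T)$, we get
\[
\E F(\eta)=\frac12\,\E\Big[Q(T)\eta(T)^2+\int_s^TH_{xx}\eta^2dt\Big]+o(\eps).
\]
If $dY=a\,dt+b\,dW+\int_\Theta c\,N(d\theta,dt)$, then by It\^o's formula the
drift of $QY^2$ is
\begin{equation}\label{drift}
Q(2Ya+b^2)+2RYb+\int_\Theta\big(Qc^2+\Gamma(2Yc+c^2)\big)d\mu-DY^2 .
\end{equation}
For $(a,b,c)=(f_x,\sigma_x,g_x)Y$ this equals $-H_{xx}Y^2$, by the definition
of $D$. For $Y=\eta$, the extra term $\phi$ in $b$ adds
$Q\phi^2+2(Q\sigma_x+R)\eta\phi$. The expected integral of the last product is
$o(\eps)$ by \eqref{small}. Since $\|\eta\|_4<\infty$, Lemma A2 applies to $Q$
and $\eta^2$, and gives
\begin{equation}\label{step3}
\E F(\eta)=\frac12\,\E\int_s^T\I_\eps\,Q\,(\delta\sigma)^2dt+o(\eps).
\end{equation}
The lemma follows from \eqref{step1}, \eqref{step2} and \eqref{step3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
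With left limits taken as agreed, $\mathcal{H}^v$ is predictable. Choose
$B=\{\mathcal{H}^v>0\}$. Divide $(s,T]$ into $k$ intervals of length
$\eps=(T-s)/k$, and let $\I_{\eps,1},\dots,\I_{\eps,k}$ be the indicators of the
corresponding spike sets. By optimality and Lemma \ref{expansion},
$\E\int_s^T\I_{\eps,j}\mathcal{H}^v\,dt\le o(1/k)$ uniformly in $j$. Summing
over $j$,
\[
\E\int_s^T\Big(\sum_{j=1}^k\I_{\eps,j}\Big)(\mathcal{H}^v)^+\,dt
\longrightarrow0 .
\]
Almost every path has finitely many jumps, so for each $t$ it has none in
$(t-\eps,t)$ once $\eps$ is small. Therefore $\sum_j\I_{\eps,j}\to\I_B$ a.e.
Fatou's lemma gives $\E\int_s^T(\mathcal{H}^v)^+dt=0$, which is \eqref{new}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) Here $\delta g=0$, so \eqref{new} and \eqref{old} coincide. Apply the
theorem to a countable dense subset of $\mathbb{A}$ and use the continuity of
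$f,\sigma,\ell$ in $u$.

(ii) Take $B$ and $G_n$ as in Lemma \ref{Lam} and its proof, and put
$Y=\I_{G_n}\chi_n$. By the Lipschitz assumption,
\[
\Big|F(Y)-\frac12Q(T)Y(T)^2-\frac12\int_s^TH_{xx}Y^2dt\Big|
\le C|Y(T)|^3+C\int_s^T\kappa|Y|^3dt .
\]
After $T_n$, the coefficients $(a,b,c)$ of $Y$ are $O(|Y|)$ and differ from
$(f_x,\sigma_x,g_x)Y$ by $O(Y^2)$. Hence \eqref{drift} equals
$-H_{xx}Y^2+O(\kappa|Y|^3)$. Apply Lemma A2 to $Q$ and $Y^2$ from time
$T_n\wedge T$, then Lemma \ref{weight} and \eqref{chibound} with $p=3$. The
result is
\[
\Big|\E\Big[\I_{G_n}\Big(F(\chi_n)-\frac12Q(T_n)z_n^2\Big)\Big]\Big|
\le C\,\E\big[\I_{G_n}|z_n|^3\big].
\]
We have $Q(T_n)=Q(T_n-)+\Gamma_{T_n}(\theta_n)$. Summing over $n$ and using
\eqref{comp} and \eqref{Lamdef}, we find
\[
\Big|\E\int_s^T\!\!\int_\Theta\I_B\,(\Lambda^v-Q-\Gamma)(\delta g)^2d\mu\,dt\Big|
\le C\,\E\int_s^T\!\!\int_\Theta\I_B\,|\delta g|^3d\mu\,dt .
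\]
Since $B$ is an arbitrary predictable set, the first claim follows. The second
then follows from \eqref{new}.
\end{proof}

\begin{remark}\label{field}
Suppose that no coefficient depends on the mean. Lemma A2 applied to
$\Psi\chi_n$ gives, on $\{T_n\le T\}$,
\[
-\E[F(\chi_n)\,|\,\F_{T_n}]
=\E\Big[\Delta h(T,\chi_n(T))+\int_{T_n}^T\Delta\ell(t,\chi_n(t))\,dt
\,\Big|\,\F_{T_n}\Big]+\Psi(T_n)z_n .
\]
The right side is the change in conditional cost caused by the displacement
$z_n$, minus its linear part $-\Psi(T_n)z_n$. This is the remainder that Ma,
Meng and Tang \cite{mmt} express through their random field.
\end{remark}

\noindent\textbf{Conclusions.} Under (H1) and (H2), the necessary condition
given by spike variations for the scalar problem \eqref{state}--\eqref{cost} is
\eqref{new}. Lemma \ref{expansion} does not use optimality, so $-\mathcal{H}^v$
is the exact first-order rate of change of the cost under these variations, at
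any admissible control. Condition \eqref{old} agrees with \eqref{new} when the
jump coefficient is uncontrolled. In general it fails, because shortening a
spike makes a modified jump less likely without making it smaller.

\section*{Appendix}

Both lemmas below are standard; see \cite[Section 4.4 and Chapter 6]{app} for
the underlying calculus. Stochastic integrands are predictable.

\medskip
\noindent\textbf{Lemma A1} (\emph{Moment estimate}). Let $p\ge2$. Let $Y$ and
$V$ be c\`adl\`ag adapted processes with $\|Y\|_p+\|V\|_p<\infty$ and
\[
Y(t)=V(t)+\int_s^ta\,dr+\int_s^tb\,dW+\int_s^t\!\!\int_\Theta c\,N(d\theta,dr).
\]
Suppose that $|a|+|b|+|c|\le L(|Y|+|\E Y|)+e$ a.e., where $e\ge0$ is a
measurable process that does not depend on $\theta$. Then
\[
\|Y\|_p^p\le C\Big(\|V\|_p^p+\E\int_s^Te^p\,dt\Big),
\]
with $C$ depending only on $p$, $L$, $T-s$ and $\mu(\Theta)$. Moreover, if
$\|V\|_p<\infty$ and $a,b,c$ are uniformly Lipschitz random functions of
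$(Y,\E Y)$, bounded at the origin, then the equation has a unique solution with
$\|Y\|_p<\infty$.

\begin{proof}
Since $\mu(\Theta)<\infty$, the inequalities of H\"older,
Burkholder--Davis--Gundy and Kunita bound the $p$-th moment of the supremum of
the three integrals up to time $t$ by
$C\,\E\int_s^t(|a|^p+|b|^p+\int_\Theta|c|^pd\mu)\,dr$. Gronwall's lemma gives
the estimate, and Picard iteration gives the last statement.
\end{proof}

\noindent\textbf{Lemma A2} (\emph{Product formula}). Let $\tau\le T$ be a
stopping time. For $i=1,2$, let
$dY_i=a_i\,dt+b_i\,dW+\int_\Theta c_i\,N(d\theta,dt)$ on $(\tau,T]$, where
$Y_i(\tau),a_i,b_i,c_i$ are square-integrable. Then
\[
\E\big[Y_1(T)Y_2(T)\,\big|\,\F_\tau\big]=Y_1(\tau)Y_2(\tau)
+\E\Big[\int_\tau^T\Big(Y_1a_2+Y_2a_1+b_1b_2+\int_\Theta c_1c_2\,d\mu\Big)dt
\,\Big|\,\F_\tau\Big].
\]

\begin{proof}
This is It\^o's product formula. The local martingales in it are martingales,
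by the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities.
\end{proof}

\begin{thebibliography}{99}

\bibitem{app} D. Applebaum, \emph{L\'evy Processes and Stochastic Calculus},
2nd ed., Cambridge University Press, 2009.

\bibitem{bdl} R. Buckdahn, B. Djehiche and J. Li, A general stochastic maximum
principle for SDEs of mean-field type, \emph{Appl. Math. Optim.} 64 (2011),
197--216.

\bibitem{blm} R. Buckdahn, J. Li and J. Ma, A stochastic maximum principle for
general mean-field systems, \emph{Appl. Math. Optim.} 74 (2016), 507--534.

\bibitem{dm} K. Du and Q. Meng, A maximum principle for optimal control of
stochastic evolution equations, \emph{SIAM J. Control Optim.} 51 (2013);
arXiv:1206.3649.

\bibitem{ha} M. Hafayed and S. Abbas, A general maximum principle for
mean-field stochastic differential equations with jump processes,
arXiv:1301.7327 (2013).

\bibitem{mmt} X. Ma, Q. Meng and S. Tang, New general maximum principles for
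optimal control of stochastic differential equations with random jumps: a
random field approach, arXiv:2612.33013 (2026).

\bibitem{my} L. Mou and J. Yong, A variational formula for stochastic controls
and some applications, \emph{Pure Appl. Math. Q.} 3 (2007), 539--567.

\bibitem{peng} S. Peng, A general stochastic maximum principle for optimal
control problems, \emph{SIAM J. Control Optim.} 28 (1990), 966--979.

\bibitem{roz} L. I. Rozonoer, L. S. Pontryagin's maximum principle in the
theory of optimal systems I, \emph{Automat. Remote Control} 20 (1959).

\bibitem{stw} Y. Song, S. Tang and Z. Wu, The maximum principle for progressive
optimal stochastic control problems with random jumps, \emph{SIAM J. Control
Optim.} 58 (2020); arXiv:1904.00636.

\bibitem{ss} J. B. Spille and W. Stannat, A novel approach to Peng's maximum
principle for McKean--Vlasov stochastic differential equations,
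arXiv:2602.12006 (2026).

\bibitem{tl} S. Tang and X. Li, Necessary conditions for optimal control of
stochastic systems with random jumps, \emph{SIAM J. Control Optim.} 32 (1994),
1447--1475.

\end{thebibliography}

\end{document}
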